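# INTEGRAL ERROR MAJORANTS FOR SCALAR CONVEX VARIATIONAL PROBLEMS: COMPLETENESS AND SHARPNESS OF THE DUALITY METHOD

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We consider the Dirichlet problem for the functional
$$\int_\Omega g(\nabla v)\,dx-\langle l,v\rangle ,$$
where $v$ is scalar and $g$ is convex, differentiable and of power growth. We describe all bounds of the energy error that hold for every load, vanish on the exact solution, and are integrals of a nonnegative lower semicontinuous function of a flux and its equilibrium residual. Every such bound lies pointwise above a duality majorant of the functional modified by a generalized divergence. A sharp bound of this kind that admits non-equilibrated fluxes exists if and only if $g$ is strongly convex in at least one direction. For the Poisson problem, the minimal bounds homogeneous of degree two correspond one-to-one to the vector fields $b$ with $\operatorname{div}b\ge |b|^2$. They improve the majorant with the Friedrichs constant, and their lower envelope is the best bound that is insensitive to pointwise sign changes.

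## 1. INTRODUCTION

This paper concerns guaranteed error bounds for the problem of finding $u\in V:=W_0^{1,\alpha}(\Omega)$ such that
$$J_l(u)=\min_{w\in V}J_l(w),\qquad J_l(w):=\int_\Omega g(\nabla w)\,dx-\langle l,w\rangle .\tag{1.1}$$
Here $u$ is scalar, $l\in V^*$, and $g$ is convex, differentiable and of growth $\alpha\in(1,\infty)$. Let $v\in V$ approximate $u$, let $y$ approximate the flux $g'(\nabla u)$, and let $r=\operatorname{div}y+l$ be the residual of the equilibrium equation. We study estimates of the form
$$J_l(v)-J_l(u)\le\int_\Omega W(x,y(x),r(x))\,dx ,\tag{1.2}$$
in which the density $W$ may depend on $v$ but not on $l$. We call (1.2) *sharp* if the infimum of its right-hand side over $y$ equals its left-hand side for every load.

The known estimates of this type differ in how they treat $r$:

- (A) the flux is equilibrated, that is, $r=0$;
- (B) the residual is paid for with an embedding constant;
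- (C) the residual is absorbed by a coercive lower order term, if the functional has one.

Estimates (A) go back to Prager and Synge [13]; see [3, 8] for recent nonlinear versions. They are sharp, but they constrain the flux. Estimates (B) are due to Repin [15, 16]; see also [12, 19]. For $g(\xi)=\frac12|\xi|^2$ and $\tau:=y-\nabla v$, the standard one is
$$\|\nabla(u-v)\|^2\le(1+\beta)\|\tau\|^2+(1+\beta^{-1})C^2\|r\|^2,\qquad\beta>0,\tag{1.3}$$
where $\|\cdot\|$ is the $L^2$ norm and $C$ is at least the Friedrichs constant of $\Omega$. It leaves the flux free, but for fixed $\beta$ it is not sharp. Estimates (C) are sharp and leave the flux free [2, 18], but (1.1) has no suitable lower order term.

Repin [15] showed that the main classes of error estimators follow from a single duality estimate. For a linear load that estimate is infinite unless $r=0$, and in [15, §2.4] he modified it to make it finite. We ask two converse questions. *Does every estimate (1.2) come from duality? Can the estimate be made finite at no loss?*

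The first answer is yes, provided that a generalized divergence may be added to the integrand before dualizing (Theorem 2.2). The second answer depends on $g$. If $g(\xi)-\frac\nu2(\xi\cdot n)^2$ is convex for some $\nu>0$ and some unit vector $n$, there is a sharp estimate with a finite density. Otherwise (A) is the only sharp estimate (Corollary 2.1). The second case includes the $\alpha$-Laplacian with $\alpha\ne2$.

For the Poisson problem the description is explicit. Every vector field $b$ with $\operatorname{div}b\ge|b|^2$ gives
$$\|\nabla(u-v)\|^2\le\int_\Omega\Big(|\tau|^2+\frac{(r-b\cdot\tau)^2}{\operatorname{div}b-|b|^2}\Big)dx .\tag{1.4}$$
None of these densities can be lowered, and every admissible density homogeneous of degree two lies above one of them (Theorem 2.4). The estimate (1.3) can always be improved pointwise in this way.

Adding a divergence is an old device. Our tools come from the theory of calibrations [1, 4, 5, 10] and from the vector field method for eigenvalues [9, 14]. Section 4.2 says what is taken from these works.

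Section 2 contains the general results and their proofs. Section 3 gives explicit estimates. In Section 4 we compare the results with earlier work.

## 2. INTEGRAL ERROR MAJORANTS

**2.1. Preliminaries.** Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded Lipschitz domain, let $1<\alpha<\infty$, and put $\alpha^*=\alpha/(\alpha-1)$. Throughout, $g:\mathbb R^d\to\mathbb R$ is convex and differentiable, and
$$c_1|\xi|^\alpha-c_2\le g(\xi)\le c_2(1+|\xi|^\alpha),\qquad c_1,c_2>0 .$$
Its conjugate $g^*$ then satisfies bounds of the same form with exponent $\alpha^*$. We fix $v\in V$ and set
$$\sigma:=g'(\nabla v),\qquad \gamma(x,z):=g(\nabla v(x)+z)-g(\nabla v(x)),\qquad\Gamma(w):=\int_\Omega\gamma(x,\nabla w)\,dx .$$
The conjugate of $\gamma$ in $z$ is the defect in the duality relation,
$$D(x,y):=g(\nabla v(x))+g^*(y)-y\cdot\nabla v(x)\ge0 .$$
The energy error is
$$E(l):=J_l(v)-\min J_l=\sup_{w\in V}\{\langle l,w\rangle-\Gamma(w)\}.\tag{2.1}$$
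It is a finite, convex and continuous function on $V^*$. By a *pair* we mean an element $(y,r)$ of $L^{\alpha^*}(\Omega,\mathbb R^d)\times L^{\alpha^*}(\Omega)$. It *represents* $l$ if $r=\operatorname{div}y+l$, that is,
$$\langle l,w\rangle=\int_\Omega(y\cdot\nabla w+rw)\,dx\qquad\forall w\in V .$$

**Definition 1.** A *density* is a function $W:\Omega\times\mathbb R^d\times\mathbb R\to[0,+\infty]$ that is Lebesgue–Borel measurable, lower semicontinuous in $(y,r)$, and satisfies $W(x,\sigma(x),0)=0$. It is a *majorant* if
$$E(l)\le\int_\Omega W(x,y,r)\,dx$$
for every $l\in V^*$ and every pair representing $l$. A majorant is *sharp* if, for every $l\in L^{\alpha^*}(\Omega)$, the infimum of this integral over the pairs representing $l$ equals $E(l)$. It is *minimal* if no other majorant lies below it.

Relations between densities are understood for a.e. $x$ and all $(y,r)$. The condition $W(x,\sigma,0)=0$ says that the bound vanishes when $v$ and $y$ are exact. We do not assume that $W$ is convex. If $W$ is continuous in $(y,r)$ and has growth at most $\alpha^*$, then by density it suffices to test the majorant property on smooth pairs, and hence on smooth loads.

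We use two standard facts.

**(I)** [17, Theorem 14.60]. Let $f$ be a normal integrand on a finite measure space, and suppose $\int f(x,\xi(x))<+\infty$ for some $\xi\in L^q$. Then $\inf_{\xi\in L^q}\int f(x,\xi(x))=\int\inf_\xi f(x,\xi)$.

**(R)** [6, Chapter X, §3]. Let $L(x,t,z)$ be a Carathéodory function such that
$$c|z|^\alpha-m(x)\le L(x,t,z)\le m(x)+C(|t|^\alpha+|z|^\alpha),\qquad c>0,\quad m\in L^1(\Omega).\tag{2.2}$$
Let $L^{**}$ be its convex envelope in $z$. Then $\int_\Omega L(x,w,\nabla w)\,dx$ and $\int_\Omega L^{**}(x,w,\nabla w)\,dx$ have the same infimum over $V$.

For a density $W$ we put
$$W^*(x,z,t):=\sup_{y,r}\{y\cdot z+rt-W(x,y,r)\},\qquad\Gamma_W(w):=\int_\Omega W^*(x,\nabla w,w)\,dx .$$
Then $W^*(x,z,t)\ge\sigma(x)\cdot z$ and $W^*(x,0,0)=0$.

**Lemma 2.1.** *(i) A density $W$ is a majorant if and only if $\Gamma_W\le\Gamma$ on $V$. If it is sharp, then $\Gamma_W=\Gamma$.*

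*(ii) Let a Carathéodory function $L$ satisfy (2.2) with an additional term $-m_1(x)|t|$ on the left, where $0\le m_1\in L^{\alpha^*}(\Omega)$. Then for every $w\in V$,*
$$\int_\Omega L^{**}(x,w,\nabla w)\,dx\ge\inf_{\tilde w\in V}\int_\Omega L(x,\tilde w,\nabla\tilde w)\,dx .$$

*Proof.* (i) By (2.1), $W$ is a majorant if and only if $\int_\Omega(y\cdot\nabla w+rw-W)\,dx\le\Gamma(w)$ for all $w$ and all pairs. By (I), the supremum of the left-hand side over the pairs is $\Gamma_W(w)$.

If $W$ is sharp, then $E(l)\ge\langle l,w\rangle-\Gamma_W(w)$ for all $l\in L^{\alpha^*}(\Omega)$. By continuity this holds for all $l\in V^*$. For $l=\Gamma'(w)$ we have $E(l)=\langle l,w\rangle-\Gamma(w)$, so $\Gamma_W(w)\ge\Gamma(w)$.

(ii) Apply (R) to $L(x,t,z)+m_1(x)|t-w(x)|$, which satisfies (2.2) and is not smaller than $L$. □

**2.2. Translated duality majorants.** Let $Q:=\Omega\times\mathbb R$.

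**Definition 2.** A *translation* consists of $p\in L^{\alpha^*}_{\rm loc}(Q,\mathbb R^d)$ and $k\in L^1_{\rm loc}(Q)$ such that the field $S(x,t):=\int_0^tp(x,s)\,ds$ satisfies $k+\operatorname{div}_xS\le0$. That is,
$$\int_Qk\phi\le\int_QS\cdot\nabla_x\phi\qquad\forall\phi\in C_c^\infty(Q),\ \phi\ge0 .\tag{2.3}$$
With it we associate the function
$$W_{p,k}(x,y,r):=\operatorname*{ess\,sup}_{t\in\mathbb R}\,\big\{D(x,y+p(x,t))+rt-k(x,t)\big\}_+ .\tag{2.4}$$

*Remark 2.1.* Suppose that $S$ is smooth and $k=-\operatorname{div}_xS$. Then $k(x,w)-p(x,w)\cdot\nabla w$ is the divergence of $-S(x,w(x))$. So the integrand $\gamma(x,z)-p(x,t)\cdot z+k(x,t)$ defines the same functional $\Gamma$ on $C_c^\infty(\Omega)$. Its conjugate in $(z,t)$ is the supremum in (2.4). Thus (2.4) is the duality majorant of [15] for the operator $\Lambda w=(\nabla w,w)$, for which every pair representing $l$ is equilibrated. The choice $p=0$, $k=0$ gives the estimate (A), with density
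$$W_0(x,y,r)=D(x,y)\ \text{ if } r=0,\qquad W_0(x,y,r)=+\infty\ \text{ if } r\ne0 .$$

**Theorem 2.1.** *For every translation, every $l\in V^*$ and every pair representing $l$,*
$$E(l)\le\int_\Omega W_{p,k}(x,y,r)\,dx .$$

*Proof.* Let $w\in C_c^\infty(\Omega)$. Choose $\zeta\in C_c^\infty(\Omega)$ with $0\le\zeta\le1$ and $\zeta=1$ on $\operatorname{supp}w$. Let $\eta_\varepsilon\ge0$ be an even mollifier supported in $[-\varepsilon,\varepsilon]$, and put $\phi_\varepsilon:=\zeta(x)\eta_\varepsilon(t-w(x))$. Integration by parts in $t$ gives
$$\int_QS\cdot\nabla_x\phi_\varepsilon=\int_Q\eta_\varepsilon(t)\,S\cdot\nabla\zeta+\int_Q\phi_\varepsilon\,p\cdot\nabla w .$$
The first term on the right is at most $\int_\Omega|\nabla\zeta|\int_{-\varepsilon}^\varepsilon|p|\,dt\,dx$, which tends to zero. Hence
$$\limsup_{\varepsilon\to0}\int_Q(k-p\cdot\nabla w)\,\phi_\varepsilon\le0 .\tag{2.5}$$
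We may assume that $M(x):=W_{p,k}(x,y(x),r(x))$ is integrable. Since $D(x,y+p)\ge(y+p)\cdot\nabla w-\gamma(x,\nabla w)$, we have
$$k-p\cdot\nabla w\ge y\cdot\nabla w+rt-\gamma(x,\nabla w)-M\qquad\text{a.e. in }Q .$$
Inserting this in (2.5) gives $\langle l,w\rangle-\Gamma(w)\le\int_\Omega\zeta M\,dx\le\int_\Omega M\,dx$. It remains to use (2.1) and the density of $C_c^\infty(\Omega)$ in $V$. □

The next theorem says that there are no other estimates. For a density $W$ define
$$\begin{aligned}h(x,t,p)&:=\sup_{y,r}\{D(x,y+p)+rt-W(x,y,r)\}\\&\phantom{:}=\sup_z\{p\cdot z-\gamma(x,z)+W^*(x,z,t)\}.\end{aligned}\tag{2.6}$$
This function is convex in $p$, and $h\ge D(x,\sigma+p)\ge0$.

**Theorem 2.2.** *A density $W$ is a majorant if and only if $W\ge W_{p,k}$ for some translation. The translation can be chosen with $k=h(x,t,p(x,t))$.*

*Proof.* Sufficiency follows from Theorem 2.1. Let $W$ be a majorant. We construct $p$ such that $k:=h(x,t,p)$ satisfies (2.3). Then $W\ge W_{p,k}$ by (2.6).

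*Step 1: truncation.* Define $W_j^*$ and $h_j$ as $W^*$ and $h$, but with the supremum over $(y,r)$ restricted to $|y-\sigma(x)|\le j$, $|r|\le j$. Then $W^*_j$ is a Carathéodory function, and
$$\sigma\cdot z\le W_j^*\le\sigma\cdot z+j(|z|+|t|).$$
So $L_j:=\gamma-W_j^*$ satisfies the assumptions of Lemma 2.1(ii), and $L_j(x,0,0)=0$. Since $W_j^*\le W^*$, the two parts of that lemma give
$$\int_\Omega L_j^{**}(x,w,\nabla w)\,dx\ge0\qquad\forall w\in V .\tag{2.7}$$
The function $h_j$ is the conjugate of $L_j$ in $z$. Moreover, $0\le h_j\uparrow h$ and
$$c|p|^{\alpha^*}-m_j(x)\le h_j\le C|p|^{\alpha^*}+m_j(x)+j|t|,\qquad m_j\in L^1(\Omega).$$

We first work on $Q_+:=\Omega\times(0,\infty)$. Choose $\omega\in C^\infty(\mathbb R^d)$ positive in $\Omega$ and zero outside, and put
$$\phi_0:=\omega(x)^\alpha e^{-t},\qquad X:=L^{\alpha^*}(Q_+,\phi_0\,dx\,dt;\mathbb R^d).$$
Let $\mathcal C$ be the convex cone of functions $\phi=\lambda\phi_0+\psi$ with $\lambda>0$ and $0\le\psi\in C_c^\infty(Q)$. For $\phi\in\mathcal C$ and $p\in X$ set
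$$F(x,t):=\int_t^\infty\phi(x,s)\,ds,\qquad\Psi_j(p,\phi):=\int_{Q_+}\big(h_j(x,t,p)\,\phi-p\cdot\nabla_xF\big).$$
On $Q_+$ the function $\phi$ is comparable to $\phi_0$. The field $Z:=\nabla_xF/\phi$ is bounded there by a multiple of $1/\omega$, so it belongs to $L^\alpha(Q_+,\phi_0\,dx\,dt)$. Consequently $\Psi_j$ is convex, continuous and coercive in $p\in X$. It is linear in $\phi$.

*Step 2: one test function.* We claim that $\min_X\Psi_j(\cdot,\phi)\le0$ for each $\phi\in\mathcal C$. By (I),
$$\min_X\Psi_j(\cdot,\phi)=-\int_{Q_+}L_j^{**}(x,t,Z)\,\phi .$$
For each $x\in\Omega$, the function $F(x,\cdot)$ maps $\mathbb R$ onto $(0,\infty)$ and has derivative $-\phi<0$. So for $s>0$ the equation $F(x,t_s(x))=s$ defines a smooth function $t_s$ on $\Omega$, and $\nabla t_s=Z(x,t_s)$. Near $\partial\Omega$ we have $t_s=\log(\lambda\omega^\alpha/s)$. Hence $w_s:=\max(t_s,0)$ is Lipschitz with compact support in $\Omega$. The substitution $s=F(x,t)$ gives
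$$\int_{Q_+}L_j^{**}(x,t,Z)\,\phi=\int_0^\infty\!\!\int_{\{w_s>0\}}L_j^{**}(x,w_s,\nabla w_s)\,dx\,ds .$$
Almost everywhere on $\{w_s=0\}$ the integrand equals $L_j^{**}(x,0,0)\le0$. So each inner integral is nonnegative by (2.7), and the claim follows.

*Step 3: all test functions.* The sets $A_{j,\phi}:=\{p\in X:\Psi_j(p,\phi)\le0\}$ are weakly compact and decrease in $j$. Suppose that $A_{j,\phi_1},\dots,A_{j,\phi_N}$ have no common point. Then the convex set
$$\{a\in\mathbb R^N:\ \text{there is }p\in X\text{ with }a_i\ge\Psi_j(p,\phi_i)\text{ for all }i\}$$
does not contain $0$. It is closed by coercivity. Separation gives numbers $\lambda_i\ge0$, not all zero, such that $\Psi_j(p,\sum\lambda_i\phi_i)>0$ for all $p$. This contradicts Step 2.

By compactness, some $p$ lies in all the sets $A_{j,\phi}$. In $\Psi_j(p,\lambda\phi_0+\psi)\le0$ let $\lambda\to0$ and then $j\to\infty$. Monotone convergence and Fubini's theorem give
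$$\int_{Q_+}h(x,t,p)\,\psi\le\int_{Q_+}p\cdot\nabla_x\!\int_t^\infty\!\psi\,ds=\int_{Q_+}S\cdot\nabla_x\psi .$$
The same argument works on $\Omega\times(-\infty,0)$, with $\phi_0=\omega^\alpha e^{t}$, $F=-\int_{-\infty}^t\phi\,ds$ and $w_s=\min(t_s,0)$, where $F(x,t_s)=-s$. Adding the two inequalities gives (2.3). It also shows that $k=h(x,t,p)\ge0$ is locally integrable on $Q$. □

**2.3. Sharp majorants.** Let $b\in L^{\alpha^*}_{\rm loc}(\Omega,\mathbb R^d)$ be such that $\operatorname{div}b$ is a nonnegative measure. Denote by $\kappa_b$ the density of its absolutely continuous part. Then $p=-tb$, $k=\frac12\kappa_bt^2$ is a translation, and (2.4) becomes
$$W_b(x,y,r):=\sup_t\big\{D(x,y-tb)+rt-\tfrac12\kappa_bt^2\big\}.\tag{2.8}$$
This is the conjugate in $(z,t)$ of
$$H_b(x,z,t):=\gamma(x,z)+t\,b\cdot z+\tfrac12\kappa_bt^2 .$$
Where $\kappa_b>0$, we can write
$$H_b=\gamma(x,z)-\frac{(b\cdot z)^2}{2\kappa_b}+\frac{\kappa_b}2\Big(t+\frac{b\cdot z}{\kappa_b}\Big)^2 .\tag{2.9}$$
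At such a point, $H_b$ is convex in $(z,t)$ if and only if
$$\xi\mapsto g(\xi)-\frac{(b(x)\cdot\xi)^2}{2\kappa_b(x)}\quad\text{is convex}.\tag{2.10}$$
(For necessity, minimize over $t$.) Whatever the integrand $g$, only these quadratic translations can give a sharp majorant.

**Theorem 2.3.** *(i) Every sharp majorant equals $W_b$ for some $b\in L^{\alpha^*}_{\rm loc}(\Omega,\mathbb R^d)$ with $0\le\operatorname{div}b\in L^1_{\rm loc}(\Omega)$. At a.e. point where $b\ne0$, we have $\kappa_b>0$ and (2.10) holds.*

*(ii) Conversely, let $b\in C^1(\overline\Omega,\mathbb R^d)$ satisfy $\operatorname{div}b>0$ and (2.10) in $\Omega$. Then $W_b$ is a sharp majorant. For every $l\in V^*$ the infimum is attained at*
$$y=g'(\nabla u)+(u-v)\,b .\tag{2.11}$$

*Proof.* (i) Let $W$ be sharp, and take $(p,k)$ from Theorem 2.2. By (2.6),
$$N(x,t,z):=\gamma(x,z)-p(x,t)\cdot z+k(x,t)-W^*(x,z,t)\ge0$$
for a.e. $(x,t)$ and all $z$. Since $W^*\ge\sigma\cdot z$, the function $N(\cdot,\cdot,z)$ is locally integrable.

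Let $w$ and $\phi_\varepsilon$ be as in the proof of Theorem 2.1. Jensen's inequality in $t$ gives $\int_QW^*(x,\nabla w,t)\,\phi_\varepsilon\ge\Gamma_W(w)$. Hence, by (2.5) and Lemma 2.1(i),
$$\limsup_{\varepsilon\to0}\int_QN(x,t,\nabla w)\,\phi_\varepsilon\le\Gamma(w)-\Gamma_W(w)=0 .$$
Choose $w$ equal to $c+z\cdot x$ on a ball $B\Subset\Omega$. We find that the mollifications of the function $s\mapsto\int_BN(x,s+z\cdot x,z)\,dx$ tend to zero at every $c\in\mathbb R$. So this function vanishes a.e. By continuity in $z$,
$$W^*(x,z,t)=\gamma(x,z)-p(x,t)\cdot z+k(x,t)\tag{2.12}$$
for a.e. $(x,t)$ and all $z$.

For a.e. $x$, the convex function $W^*(x,\cdot,\cdot)$ is therefore finite and continuous. So we may take $p$ and $k$ continuous in $t$, and then (2.12) holds for all $(z,t)$. The function $k-p\cdot z$ is convex in $t$ for every $z$, which forces $p$ to be affine in $t$. From $W^*(x,0,0)=0$, $W^*\ge\sigma\cdot z$ and $\nabla_z\gamma(x,0)=\sigma$ we get $k(x,0)=0$, $p(x,0)=0$ and $k\ge0$. Thus $p=-tb(x)$ for some $b\in L^{\alpha^*}_{\rm loc}$.

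Now (2.3) reads $0\le k\le\frac12t^2\operatorname{div}b$. So $\operatorname{div}b=\kappa_b\,dx+\varpi$ with a singular measure $\varpi\ge0$, and $k\le\frac12\kappa_bt^2$. For $w\in C_c^\infty(\Omega)$,
$$0=\Gamma_W(w)-\Gamma(w)=\int_\Omega\big(k(x,w)-\tfrac12\kappa_bw^2\big)\,dx-\tfrac12\int_\Omega w^2\,d\varpi .$$
Both terms on the right are nonpositive. Taking $w$ constant on balls, we obtain $\varpi=0$ and $k=\frac12\kappa_bt^2$. Hence $W^*=H_b$.

In particular, $H_b$ is convex and $H_b\ge\sigma\cdot z$. The latter excludes $\kappa_b=0$ where $b\neq0$, and the former gives (2.10).

It remains to identify $W$. We have $W\ge W^{**}=W_b$. Since $H_b$ is finite, $W_b$ grows superlinearly, so the supremum defining $W^*(x,z,t)$ is attained. The maximizer is a subgradient of $H_b$ at $(z,t)$, so it equals the gradient. Thus $W=W_b$ on the range of $\nabla_{(z,t)}H_b$. This range contains the relative interior of the domain of $W_b$. Since $W$ is lower semicontinuous and $W_b$ is continuous on segments in its domain, $W=W_b$ everywhere.

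(ii) The function $H_b$ is convex, vanishes at $(z,t)=(0,0)$, and has gradient $(\sigma,0)$ there. So $W_b$ is a density, and it is a majorant by Theorem 2.1.

Since $b\not\equiv0$, condition (2.10) forces $\alpha\ge2$. Put $e=u-v$ and
$$(y,r):=\nabla_{(z,t)}H_b(x,\nabla e,e)=\big(g'(\nabla u)+eb,\ \operatorname{div}(eb)\big).$$
This is a pair, and it represents $l=-\operatorname{div}g'(\nabla u)$. Equality holds in Fenchel's inequality, and $\int_\Omega H_b(x,\nabla e,e)\,dx=\Gamma(e)$. Therefore $\int_\Omega W_b\,dx=\langle l,e\rangle-\Gamma(e)=E(l)$. □

We call $g$ *strongly convex in the direction* $n$, $|n|=1$, if $g(\xi)-\frac\nu2(\xi\cdot n)^2$ is convex for some $\nu>0$.

**Corollary 2.1.** *If $g$ is strongly convex in some direction, there is a sharp majorant that is convex in $(y,r)$ and has a finite integral for all $y\in L^{\alpha^*}(\Omega,\mathbb R^d)$ and $r\in L^2(\Omega)$. Otherwise $W_0$ is the only sharp majorant.*

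*Proof.* In the second case, Theorem 2.3(i) gives $b=0$. The majorant $W_0$ is sharp, as the choice $y=g'(\nabla u)$ shows.

In the first case $\alpha\ge 2$. Choose $R$ with $|x\cdot n|\le R$ in $\Omega$, and put $b=\frac\nu{2R^2}(x\cdot n)n$. Then $\kappa_b=\nu/(2R^2)$, and the function $\frac12\gamma(x,z)-(b\cdot z)^2/(2\kappa_b)$ is convex in $z$. So Theorem 2.3(ii) applies. This function is also at least $\frac12\sigma\cdot z$. Taking conjugates in (2.9), we get
$$W_b(x,y,r)\le\tfrac12D\big(x,\,2y-\sigma-2r(x\cdot n)n\big)+R^2r^2/\nu .$$
The right-hand side is integrable for the stated $y$ and $r$. □

**2.4. Problems with a quadratic functional.** In this subsection $g(\xi)=\frac12|\xi|^2$ and $\alpha=2$. (A constant positive definite coefficient matrix reduces to this case by a linear change of variables.) We write densities as functions of $\tau=y-\nabla v$ and $r$. Then $D=\frac12|\tau|^2$, and the error is
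$$\mathcal E(\tau,r):=\tfrac12\|\nabla(u-v)\|^2=\sup_{w\in V}\int_\Omega\big(\tau\cdot\nabla w+rw-\tfrac12|\nabla w|^2\big)\,dx .$$
Let $\mathcal B$ be the set of all $b\in L^2_{\rm loc}(\Omega,\mathbb R^d)$ with $\operatorname{div}b\ge|b|^2$ in the sense of distributions. For $b\in\mathcal B$ put $\mu_b:=\kappa_b-|b|^2\ge0$. Then (2.8) becomes
$$W_b(x,\tau,r)=\tfrac12|\tau|^2+\frac{(r-b\cdot\tau)^2}{2\mu_b},\tag{2.13}$$
with the conventions $0/0=0$ and $c/0=+\infty$ for $c>0$. By Theorem 2.1 this is a majorant, which gives the precise meaning of (1.4). We call a density *homogeneous* if $W(x,\lambda\tau,\lambda r)=\lambda^2W(x,\tau,r)$ for all real $\lambda\ne0$.

**Theorem 2.4.** *Let $g(\xi)=\frac12|\xi|^2$.*

*(i) For each $b\in\mathcal B$, the majorant $W_b$ is minimal among all majorants. Different fields give different majorants.*

*(ii) Every homogeneous majorant $W$ satisfies $W\ge W_b$ for some $b\in\mathcal B$.*

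*Proof.* (i) Let $W\le W_b$ be a majorant, and take $(p,k)$ from Theorem 2.2. Choosing $r=b\cdot\tau$ in (2.6), we get
$$k\ge\tfrac12|p|^2+\tau\cdot(p+tb)\qquad\forall\tau\in\mathbb R^d .$$
Hence $p=-tb$. Then (2.3) gives $k\le\frac12\kappa_bt^2$, so $W\ge W_{p,k}\ge W_b$. The field $b$ is determined by $W_b$, because $W_b=\frac12|\tau|^2$ exactly when $r=b\cdot\tau$.

(ii) Let $\mathcal P$ be the set of all $p\in L^2_{\rm loc}(Q,\mathbb R^d)$ for which $(p,h(x,t,p))$ is a translation. It is nonempty by Theorem 2.2. It is convex, and it is closed by Fatou's lemma.

To bound $\mathcal P$, take $\phi=\zeta(x)^2\chi(t)$ in (2.3), where $\zeta\in C_c^\infty(\Omega)$ and $\chi\ge0$ is smooth, even, nonincreasing in $|t|$ and supported in $[-T,T]$. Since $h\ge\frac12|p|^2$, we get
$$\tfrac12\int_Q|p|^2\zeta^2\chi\le2T\int_Q|p|\,|\zeta|\,|\nabla\zeta|\,\chi,\qquad\text{so}\qquad\int_Q|p|^2\zeta^2\chi\le16T^2\int_Q|\nabla\zeta|^2\chi .$$
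Thus $\mathcal P$ is weakly compact in $L^2_{\rm loc}(Q,\mathbb R^d)$.

By homogeneity, $h(x,\lambda t,\lambda p)=\lambda^2h(x,t,p)$. So the commuting continuous linear maps $p(x,t)\mapsto\lambda^{-1}p(x,\lambda t)$, $\lambda\ne0$, preserve $\mathcal P$. By the Markov–Kakutani theorem they have a common fixed point in $\mathcal P$, which must have the form $p=-tb(x)$. For this $p$ and $k=h(x,t,p)$, we have $\frac12t^2|b|^2\le k\le\frac12t^2\operatorname{div}b$. Hence $b\in\mathcal B$ and $k\le\frac12\kappa_bt^2$, and so $W\ge W_{p,k}\ge W_b$. □

We now compute the best of these bounds for a given flux. Replacing $(\tau,r)$ by $(s\tau,sr)$, where $s(x)=\pm1$, changes the load and the error. It does not change the value of a homogeneous majorant. The next theorem shows that this is the only information lost.

**Theorem 2.5.** *Let $g(\xi)=\frac12|\xi|^2$. For all $\tau\in L^2(\Omega,\mathbb R^d)$ and $r\in L^2(\Omega)$,*
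$$\inf_{b\in\mathcal B}\int_\Omega W_b(x,\tau,r)\,dx=\sup_{s}\ \mathcal E(s\tau,sr),\tag{2.14}$$
*where the supremum is taken over all measurable $s:\Omega\to\{-1,1\}$.*

*Proof.* Denote the right-hand side by $\bar E$. Each $W_b$ is an even majorant, so the left-hand side is at least $\bar E$. For the converse, define
$$I(\rho,c):=\int_\Omega\big(\tfrac12|\nabla\rho-c\tau|^2-c\,r\rho-\tfrac12|\tau|^2\big)\,dx,\qquad\rho\in H^1(\Omega),\quad |c(x)|\le1 .$$

The integrand $L:=\frac12|z|^2-|\tau\cdot z+rt|$ satisfies $\inf_V\int_\Omega L(x,w,\nabla w)\,dx=-\bar E$. For $|c|\le1$, the point $z$ is the mean of the points $z-c\tau\pm\tau$ with weights $\frac12(1\pm c)$. This gives
$$L^{**}(x,t,z)\le\tfrac12|z-c\tau|^2-crt-\tfrac12|\tau|^2 .$$
By Lemma 2.1(ii),
$$I(w,c)\ge-\bar E\qquad\forall w\in V,\ |c|\le1 .\tag{2.15}$$

Fix $\varepsilon>0$, and minimize $I$ over all $\rho\in\varepsilon+V$ with $\rho\ge\varepsilon$ and all $c$ with $|c|\le1$. A minimizer exists by the direct method, using weak-$*$ compactness for $c$ and Rellich's theorem for $\rho$. Put
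$$q:=\nabla\rho-c\tau,\qquad \chi:=q\cdot\tau+r\rho .$$
We vary $c$, add nonnegative functions to $\rho$, and rescale $\rho-\varepsilon$. These variations give, respectively,
$$c\chi=|\chi|,\qquad\int_\Omega q\cdot\nabla\varphi\ge\int_\Omega cr\varphi\quad(0\le\varphi\in V),\qquad\int_\Omega q\cdot\nabla\rho=\int_\Omega cr(\rho-\varepsilon).\tag{2.16}$$

Let $b:=-q/\rho$. In the second relation replace $\varphi$ by $\varphi/\rho$, where $0\le\varphi\in C_c^\infty(\Omega)$. This gives
$$\operatorname{div}b\ge\frac{q\cdot\nabla\rho+cr\rho}{\rho^2}=|b|^2+\frac{|\chi|}{\rho^2}.$$
So $b\in\mathcal B$ and $\mu_b\ge|\chi|/\rho^2$. Since $r-b\cdot\tau=\chi/\rho$, it follows that $W_b\le\frac12|\tau|^2+\frac12|\chi|$.

The first and third relations in (2.16) give $\int_\Omega|\chi|=\int_\Omega(2cr\rho-|q|^2-\varepsilon cr)$. Therefore, by (2.15),
$$\int_\Omega W_b\,dx\le-I(\rho-\varepsilon,c)+\frac\varepsilon2\int_\Omega cr\,dx\le\bar E+\frac\varepsilon2\|r\|_{L^1}.$$
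Letting $\varepsilon\to0$ completes the proof. □

**Corollary 2.2.** *Let $\mathcal M(\tau,r)$ be any functional, not necessarily an integral, such that $\mathcal E\le\mathcal M$ on all pairs and $\mathcal M(s\tau,sr)=\mathcal M(\tau,r)$ for all measurable $s:\Omega\to\{-1,1\}$. Then*
$$\mathcal M(\tau,r)\ge\inf_{b\in\mathcal B}\int_\Omega W_b(x,\tau,r)\,dx .$$

*Proof.* We have $\mathcal M(\tau,r)\ge\mathcal E(s\tau,sr)$ for every $s$. Apply (2.14). □

This covers every bound built from weighted Lebesgue norms of $\tau$ and $r$.

## 3. EXAMPLES

**3.1. Example 1.** Let $g(\xi)=\frac12|\xi|^2$, and let $\Omega$ lie in the ball $|x|<R$. The field $b=\frac d{2R^2}x$ gives
$$\|\nabla(u-v)\|^2\le\int_\Omega\Big(|\tau|^2+\frac{(2R^2r/d-x\cdot\tau)^2}{2R^2-|x|^2}\Big)dx .\tag{3.1}$$
For $l\in L^2(\Omega)$, the right-hand side is a coercive quadratic functional of $y\in H(\Omega;\operatorname{div})$. It contains no parameter to be optimized, and by Theorem 2.3(ii) its minimum is exactly the squared error.

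More generally, let $b\in C^1(\overline\Omega,\mathbb R^d)$ have $\mu_b>0$ on $\overline\Omega$, and put $q:=y-\nabla u-(u-v)b$. Expanding the quadratic functional about its minimizer (2.11), we obtain the identity
$$\int_\Omega\Big(|\tau|^2+\frac{(r-b\cdot\tau)^2}{\mu_b}\Big)dx=\|\nabla(u-v)\|^2+\int_\Omega\Big(|q|^2+\frac{(\operatorname{div}q-b\cdot q)^2}{\mu_b}\Big)dx .$$
It is a counterpart, with no reaction term, of the error equalities in [2]. For $v=0$ it yields a complementary energy principle with no equilibrium constraint.

**3.2. Example 2.** Let $g$ be as above, let $\Omega$ be convex, and put $\delta:=\operatorname{dist}(\cdot,\partial\Omega)$. Then $\Delta\delta\le0$ and $|\nabla\delta|=1$ a.e. So $b=-\nabla\delta/(2\delta)$ belongs to $\mathcal B$, with $\mu_b\ge1/(4\delta^2)$. Hence
$$\|\nabla(u-v)\|^2\le\|\tau\|^2+\|2\delta\,r+\tau\cdot\nabla\delta\|^2 .$$
A residual supported within distance $\varepsilon$ of the boundary enters with weight at most $2\varepsilon$. In (1.3) its weight exceeds $C$.

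**3.3. Example 3.** Let $g(\xi)-\frac\nu2|\xi|^2$ be convex, as in [15, §3.3]. Let $b\in C^1(\overline\Omega,\mathbb R^d)$ satisfy $\nu\operatorname{div}b>|b|^2$. By Theorem 2.3(ii), the majorant (2.8) is sharp.

The gradient of $g^*$ is Lipschitz with constant $1/\nu$. With $\pi:=g^{*\prime}(y)-\nabla v$, this gives
$$D(x,y-tb)\le D(x,y)-t\,b\cdot\pi+\frac{t^2|b|^2}{2\nu}.$$
So (2.8) implies the explicit, though possibly larger, bound
$$J_l(v)-J_l(u)\le\int_\Omega\Big(D(x,y)+\frac{(r-b\cdot\pi)^2}{2(\operatorname{div}b-|b|^2/\nu)}\Big)dx .$$

**3.4. Example 4.** Let $g(\xi)=|\xi|^\alpha/\alpha$ with $\alpha\ne2$. The function $|s|^\alpha/\alpha-\nu s^2/2$ is not convex for any $\nu>0$, so $g$ is strongly convex in no direction. By Corollary 2.1, no sharp majorant admits non-equilibrated fluxes, although the functional is uniformly convex on balls.

In contrast, for $d\ge2$ the integrand $\xi_1^2+(|\xi|-1)_+^2$ is not even strictly convex, yet it has a sharp majorant with a finite density. Thus uniform convexity is neither necessary nor sufficient.

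If sharpness of a single density is not required, equilibration can be weakened for every $g$. Let $q\in L^{\alpha^*}(\Omega,\mathbb R^d)$ satisfy $\operatorname{div}q\ge|r|$. Theorem 2.1 with $p=-q\operatorname{sgn}t$ and $k=|t|\,|r|$ gives
$$J_l(v)-J_l(u)\le\int_\Omega\max\{D(x,y+q),\,D(x,y-q)\}\,dx .$$

## 4. CONNECTION WITH OTHER METHODS

**4.1. Majorants with the Friedrichs constant.** Let $g(\xi)=\frac12|\xi|^2$. For the constant $C$ in (1.3), choose a positive $\varphi\in C^2(\Omega)$ with $-\Delta\varphi\ge C^{-2}\varphi$. The first Dirichlet eigenfunction of $\Omega$ always qualifies. If $C$ is the Friedrichs constant of a box containing $\Omega$, one may use the explicit first eigenfunction of the box.

**Proposition 4.1.** *Let $\beta>0$, $\theta=\beta/(1+\beta)$ and $b=-\theta\nabla\varphi/\varphi$. Then $b\in\mathcal B$, and*
$$2W_b(x,\tau,r)\le(1+\beta)|\tau|^2+(1+\beta^{-1})C^2r^2 .$$
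*Moreover, a homogeneous majorant that is even in $r$ is neither minimal nor sharp, unless it equals $W_0$.*

*Proof.* Differentiation gives $\mu_b\ge\theta C^{-2}+|b|^2/\beta$. By the Cauchy–Schwarz inequality,
$$(r-b\cdot\tau)^2\le\big(\theta C^{-2}+|b|^2/\beta\big)\big(C^2r^2/\theta+\beta|\tau|^2\big).$$
Since $1/\theta=1+\beta^{-1}$, the first claim follows.

A homogeneous majorant that is minimal or sharp has the form (2.13), by Theorems 2.4 and 2.3. It equals $\frac12|\tau|^2$ exactly when $r=b\cdot\tau$. So it can be even in $r$ only if $b=0$. □

Thus the usual splitting into one term for the duality relation and one for the residual is never minimal for a finite homogeneous density. The gain can be arbitrarily large. If $\tau=0$ and $r\ge0$, the supremum in (2.14) is attained at $s=1$, so the envelope equals the exact error $\frac12\|r\|_{H^{-1}}^2$. The ratio $\|r\|/\|r\|_{H^{-1}}$ is unbounded on such $r$.

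**4.2. Calibrations and ground states.** The field $(p,k)$ in Definition 2 is a one-sided form of a calibration [1]. Bouchitté and Fragalà [4] proved that calibrations give the exact minimum of scalar problems with integrands $f(u,\nabla u)$ convex in the gradient. Korda and Rios-Zertuche [10] proved a related result for occupation measures; see also [7]. The slicing by level sets in Step 2 of Theorem 2.2 is the coarea idea of these works. Their theorems assert equality of extremal values, whereas pointwise domination of a density requires an optimal field. We obtain one by allowing locally integrable fields and by using the normalization $W(x,\sigma,0)=0$.

Chernyavsky, Bramburger, Fantuzzi and Goluskin [5] bound the minimum of a given functional from below by adding a divergence and minimizing the integrand pointwise. For linear problems they use fields quadratic in the unknown. The estimate (1.4) applies the same device with a free flux.

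The inequality $\operatorname{div}b-|b|^2\ge\mu$ is the classical certificate for $\int\mu w^2\le\int|\nabla w|^2$ [14]. The existence of such a certificate belongs to the Allegretto–Piepenbrink theory; see [9]. Theorem 2.4(ii) is a statement of this kind for forms that also involve $\nabla w$ and need not be quadratic.

The right-hand side of (2.14) is the maximum of a positive semidefinite quadratic form over signs. For a general form of this kind, the best bound by a diagonal form is only guaranteed within a factor $\pi/2$ [11]. Theorem 2.5 shows that here the pointwise quadratic bounds lose nothing.

We know of no earlier classification of error majorants, and we have not seen Corollary 2.1 or Theorem 2.5 elsewhere.

**4.3. Concluding remarks.** The results concern scalar problems with Dirichlet conditions and the energy error. The level set argument in Theorem 2.2 uses the fact that $u$ is scalar, and we make no claim for systems. The densities see the load only through $r$, and they are required to work for all loads. Estimators that rely on Galerkin orthogonality or on vanishing element means of $r$ use further information and lie outside this class.

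Within this class, every majorant lies above a translated duality majorant, and every sharp majorant comes from a single vector field $b$. The equilibrium constraint can be removed at no loss exactly when $g$ is strongly convex in some direction.
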